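\documentclass[11pt,fleqn]{article}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]\textbf{Proof.}}{\hfill$\Box$\end{trivlist}}

\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\tvu}{\mathbf{u}}
\newcommand{\Vu}{V_\tvu}
\newcommand{\Vs}{V_*}
\newcommand{\vu}{v_\tvu}
\newcommand{\ileq}{\leq_i}
\newcommand{\igeq}{\geq_i}
\newcommand{\ilt}{<_i}
\newcommand{\parents}[1]{\mathit{par}(#1)}
\newcommand{\com}{\mathit{com}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\md}{\mathit{mod}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Sph}{\mathbb{S}}
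\newcommand{\ite}[3]{\langle #1 \mathrel{?} #2 : #3\rangle}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\DP}{\textsf{DP}}
\newcommand{\SigmaP}[1]{\Sigma^{p}_{#1}}
\newcommand{\PiP}[1]{\Pi^{p}_{#1}}
\newcommand{\Ver}{\textsc{Ver}}
\newcommand{\Cred}{\textsc{Cred}}
\newcommand{\Skept}{\textsc{Skept}}
\newcommand{\Stb}{\textsc{Stb}}

\begin{document}

\title{Weighted Abstract Dialectical Frameworks:\\ Which Semilattices Occur?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complete interpretations of a weighted abstract dialectical framework (wADF) are known to form a complete meet-semilattice. We determine which semilattices occur. For each valuation structure, and with arbitrary acceptance functions, the sets obtained by restricting the complete interpretations to a feedback set are exactly the retracts of a corresponding power of the information ordering. The realization uses auxiliary statements, which can always be avoided if and only if there is a least acceptance degree. Up to isomorphism, and with infinite frameworks allowed, a complete meet-semilattice occurs if and only if its Helly number is at most that of the valuation structure. For finite wADFs with continuous acceptance conditions over the flat unit interval, we characterize realizability without auxiliary statements for all sets with finitely many non-total members. We also classify the complexity of four reasoning problems for each finite valuation structure with all unary and binary connectives, and for the flat unit interval with $\min$, $\max$ and $1-x$.
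\end{abstract}

\section{Introduction}\label{sec:intro}

Abstract argumentation studies which positions one can reasonably take on a collection of interacting arguments. There are usually several such positions, and some are more committed than others. A basic result of Dung \cite{Dung} describes how they fit together: the complete extensions of an argumentation framework form a complete semilattice, with the grounded extension at the bottom and the preferred extensions as maximal elements.

Abstract dialectical frameworks (ADFs) \cite{BW,BESWW} replace attacks by arbitrary Boolean acceptance conditions. Brewka, P\"uhrer, Strass, Wallner and Woltran \cite{wADF} went a step further with weighted ADFs (wADFs), where statements take their values in a freely chosen set of acceptance degrees, ordered by information content. Their Theorem~3.11 lifts Dung's result to all wADFs. They also treat acyclic frameworks and give complexity upper bounds for finite sets of degrees.

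The semilattice theorem is a necessary condition, and it reads the same for every choice of degrees and every link graph. It therefore does not tell us what is gained by moving from two truth values to numbers or intervals, or how many cycles are needed to express a given range of positions. Even for standard ADFs, the known criterion for being a set of complete interpretations \cite{Puehrer,LPS} asks for the existence of a suitable Boolean function, rather than for a property of the ordered set.

The aim of this paper is to replace the semilattice theorem by necessary and sufficient conditions. Our main result, Theorem~\ref{thm:main}, holds for all valuation structures and for frameworks of any cardinality. It says that the complete interpretations are faithfully recorded on any feedback set, where they form a retract of the space of interpretations, and that every retract arises in this way from suitable acceptance functions. It also identifies the valuation structures for which auxiliary statements are never needed.

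Section~\ref{sec:background} recalls wADFs, and Section~\ref{sec:framework} proves the main result. Section~\ref{sec:unit} deals with finite frameworks with continuous acceptance conditions over the flat unit interval. There, a finite set of interpretations is realizable, without auxiliary statements, precisely when it is a retract whose maximal elements are total. Section~\ref{sec:alternative} shows that the order types available over a valuation structure depend only on its Helly number. Section~\ref{sec:complexity} determines for which finite structures, equipped with all unary and binary connectives, the upper bounds of \cite{wADF} are tight, and settles the same problems for the flat unit interval with its standard connectives. Earlier work is discussed in Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}

A \emph{complete semilattice} is a non-empty poset in which every non-empty subset has a meet $\bigsqcap$ and every non-empty chain has a join $\bigsqcup$.\footnote{Chains of all lengths are meant, and the chain condition of \cite{wADF} has to be read in this way. Countable chains do not suffice: over the countable ordinals, a statement whose condition is the successor of its own value has no complete interpretation.} A subset is \emph{bounded} if it has an upper bound. We use the following standard facts about complete semilattices \cite{DP,Markowsky}. Bounded sets have joins, and so do directed sets. Hence every unbounded set has a finite unbounded subset. Every element lies below a maximal one. If $f$ is monotone and $p\leq f(p)$, then $f$ has a least fixpoint above $p$. We write $\Fix(f)$ for the set of fixpoints of $f$.

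The remaining notions are from \cite{wADF}. A \emph{valuation structure} is a set $V$ with an information ordering $\ileq$ that makes $\Vu=V\cup\{\tvu\}$ a complete semilattice with least element $\tvu\notin V$. We assume $|V|\geq 2$ throughout. The members of $V$ are called \emph{values}, so the words ``least value'' and ``minimal value'' never refer to $\tvu$. The structure is \emph{flat} if distinct values are incomparable.

A wADF $D=(S,L,C,V,\ileq)$ has a set $S$ of statements, links $L\subseteq S\times S$, and for each $s\in S$ an acceptance condition $C_s:V^{\parents{s}}\to V$, where $\parents{s}=\{t\mid (t,s)\in L\}$. Unless stated otherwise, $S$ may be infinite and the $C_s$ are arbitrary functions. Standard ADFs are the case of the flat structure $\{\tvt,\tvf\}$.

Interpretations are members of $\Vu^S$, ordered pointwise, with least element $\vu$. Those in $V^S$ are \emph{total}. The \emph{completions} of $v$ and the characteristic operator are given by
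\[
[v]_c=\{w\in V^S\mid v\ileq w\},\qquad
\Gamma_D(v)(s)=\bigsqcap\{C_s(w)\mid w\in[v]_c\}.
\]
The operator is monotone, and $\Gamma_D(v)(s)$ depends only on $v|_{\parents{s}}$. An interpretation $v$ is \emph{admissible} if $v\ileq\Gamma_D(v)$ and \emph{complete} if $v=\Gamma_D(v)$. The least complete interpretation is the \emph{grounded} one, the maximal admissible interpretations are \emph{preferred}, and the total complete ones are \emph{models}. We use the notation $\com(D)$, $\prf(D)$ and $\md(D)$. Every admissible interpretation lies below a complete one, so $\prf(D)$ is the set of maximal elements of $\com(D)$.

For a model $v$ and $W\subseteq V$, the \emph{reduct} is formed by deleting each statement $s$ with $v(s)\in W$ and substituting $v(s)$ for it in the remaining conditions. The model is \emph{$W$-stable} if it agrees on the remaining statements with the grounded interpretation of the reduct.

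\section{The General Characterization}\label{sec:framework}

If $V$ has a least value, then $\Gamma_D$ never returns $\tvu$. We therefore put
\[
\Vs=\begin{cases} V&\text{if $V$ has a least value,}\\ \Vu&\text{otherwise.}\end{cases}
\]
In both cases $\Vs$ is a complete semilattice and $\Gamma_D$ takes its values in $\Vs^S$. In the second case $\bigsqcap V=\tvu$.

\begin{definition}\label{def:retract}
A subset $X$ of a complete semilattice $P$ is a \emph{retract} of $P$ if every $Y\subseteq X$ that is bounded in $P$, including $Y=\emptyset$, has a least upper bound in the poset $X$.
\end{definition}

This least upper bound may differ from the join in $P$. The name is justified by a folklore observation, whose proof we include.

\begin{lemma}\label{lem:retract}
For a subset $X$ of a complete semilattice $P$, the following are equivalent:
(a)~$X=\Fix(f)$ for a monotone $f:P\to P$;
(b)~$X$ is a retract of $P$;
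(c)~some monotone map $r:P\to X$ is the identity on $X$.
Moreover, every retract is a complete semilattice.
\end{lemma}
\begin{proof}
Assume (a), and let $Y\subseteq X$ have the join $p$ in $P$. Each $y\in Y$ satisfies $y=f(y)\leq f(p)$, so $p\leq f(p)$. The least fixpoint above $p$ is the least upper bound of $Y$ in $X$, which gives (b). Given (b), we obtain (c) by letting $r(p)$ be the least upper bound in $X$ of $\{x\in X\mid x\leq p\}$. Given (c), we have $X=\Fix(r)$.

A retract $X$ has a least element. Its chains are bounded in $P$, so they have joins in $X$. The meet of a non-empty $Y\subseteq X$ is the least upper bound in $X$ of the lower bounds of $Y$ in $X$.
\end{proof}

\begin{definition}
A set $F\subseteq S$ is a \emph{feedback set} of a wADF if there is no infinite sequence $s_0,s_1,\ldots$ in $S\setminus F$ with $s_{k+1}\in\parents{s_k}$ for all $k$.
\end{definition}

For finite $S$ this says that $F$ meets every directed cycle. The set $S$ itself is always a feedback set. We write $\com(D)|_F$ for $\{v|_F\mid v\in\com(D)\}$.

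\begin{theorem}\label{thm:main}
Let $V$ be a valuation structure and $F$ a set.
\begin{enumerate}
\item If $D$ is a wADF over $V$ with feedback set $F$, then $\com(D)|_F$ is a retract of $\Vs^F$, and restriction to $F$ is an order isomorphism from $\com(D)$ onto it.
\item Every retract of $\Vs^F$ equals $\com(D)|_F$ for some wADF $D$ over $V$ with feedback set $F$. If $V$ has a least value, no statements outside $F$ are needed. If two values have the meet $\tvu$, one further statement for each member of $F$ suffices.
\item If $V$ has no least value and $|F|\geq2$, then some retract of $\Vs^F$ differs from $\com(D)$ for every wADF $D$ over $V$ whose set of statements is $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Item 1.} Extend $x\in\Vs^F$ to $\hat x\in\Vs^S$ by requiring $\hat x(s)=\Gamma_D(\hat x)(s)$ for $s\notin F$. The parent relation is well-founded on $S\setminus F$, so this recursion has exactly one solution. By well-founded induction, $x\mapsto\hat x$ is monotone. Hence
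\[
f(x)=\Gamma_D(\hat x)|_F
\]
defines a monotone operator on $\Vs^F$. An interpretation is complete iff it equals $\hat x$ for some $x\in\Fix(f)$. Thus restriction and $x\mapsto\hat x$ are mutually inverse monotone maps between $\com(D)$ and $\Fix(f)$, and Lemma~\ref{lem:retract} applies.

\emph{Item 2.} Let $X$ be a retract and $r:\Vs^F\to X$ as in Lemma~\ref{lem:retract}(c). If $V$ has a least value, take $S=F$, all possible links, and $C_s(w)=r(w)(s)$. Complete interpretations are total in this case. A total $v$ is its own least completion, so $\Gamma_D(v)=r(v)$. Hence $\com(D)=X$.

Suppose now that $V$ has no least value. An acceptance condition cannot read or return $\tvu$, so we represent $\tvu$ by disagreement among copies of a statement. Choose $B\subseteq V$ with $\bigsqcap B=\tvu$. The choice $B=V$ is always possible, and we take $|B|=2$ when we can. Fix $b_0\in B$, let $S=F\times B$, and identify $s\in F$ with $(s,b_0)$. For $b\neq b_0$, the statement $(s,b)$ has the single parent $s$ and the condition $w\mapsto w(s)$. Each $s\in F$ has all statements as parents. Then $F$ is a feedback set, and $\hat x(s,b)=x(s)$ for all $x\in\Vu^F$, $s\in F$ and $b\in B$.

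For each non-total $m\in\Vu^F$ choose $t(m)\in F$ with $m(t(m))=\tvu$. For each $a\in V$ choose $\nu(a)\in V$ with $a\not\ileq\nu(a)$, which is possible since $a$ is not least. For $w\in V^S$ define $m_w\in\Vu^F$ by $m_w(s)=\bigsqcap_{b\in B}w(s,b)$. The condition of $s\in F$ is
\[
C_s(w)=\begin{cases}
r(m_w)(s)&\text{if } r(m_w)(s)\neq\tvu,\\
w(t(m_w))&\text{if } r(m_w)(s)=\tvu\text{ and $m_w$ is not total,}\\
\nu(m_w(s))&\text{if } r(m_w)(s)=\tvu\text{ and $m_w$ is total.}
\end{cases}
\]
Fix $x\in\Vu^F$. Every completion $w$ of $\hat x$ satisfies $x\ileq m_w$. For each $b\in B$ there is a completion $w_b$ of $\hat x$ such that $m_{w_b}=x$ and $w_b(t)=b$ whenever $x(t)=\tvu$. To obtain it, keep the defined values of $\hat x$, and for each undefined $t$ let $w_b(t,\cdot)$ be a permutation of $B$ sending $b_0$ to $b$. With $f$ as in Item~1, there are three cases for $s\in F$.
\begin{itemize}
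\item Let $r(x)(s)\neq\tvu$. By monotonicity of $r$, every completion $w$ of $\hat x$ falls under the first clause and gives $C_s(w)\igeq r(x)(s)$. Equality holds for $w_b$, so $f(x)(s)=r(x)(s)$.
\item Let $r(x)(s)=\tvu$ with $x$ not total. Then $C_s(w_b)=b$ for all $b\in B$, so $f(x)(s)=\tvu=r(x)(s)$.
\item Let $r(x)(s)=\tvu$ with $x$ total. Then $f(x)(s)\ileq C_s(w_b)=\nu(x(s))$, so both $f(x)(s)$ and $r(x)(s)$ differ from $x(s)$.
\end{itemize}
In each case $f(x)(s)=x(s)$ iff $r(x)(s)=x(s)$. Therefore $\com(D)|_F=\Fix(f)=\Fix(r)=X$.

\emph{Item 3.} Take distinct $s,t\in F$, and let $X$ consist of those $x\in\Vu^F$ for which $x(t)=\tvu$ implies $x(s)=\tvu$. This set is closed under existing joins, including the empty one, and so is a retract. It contains every total interpretation. If $X=\com(D)$, then every $v$ satisfies
\[
\Gamma_D(v)=\bigsqcap_{w\in[v]_c}\Gamma_D(w)=\bigsqcap[v]_c=v,
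\]
where the first equality holds since $[v]_c$ is the union of the sets $[w]_c$ with $w\in[v]_c$. This contradicts $X\neq\Vu^F$.
\end{proof}

Together with Lemma~\ref{lem:retract}, the case $F=S$ of Item~1 yields the semilattice theorem of \cite{wADF}. Item~2 shows that nothing can be added to Item~1.

\begin{example}
Let $V=\{\tvt,\tvf\}$ and $|F|=2$, and write interpretations as words. The set $\{\tvu\tvu,\tvt\tvu,\tvu\tvt\}$ is a complete semilattice. It is not a retract, since $\tvt\tvu$ and $\tvu\tvt$ are bounded by $\tvt\tvt$, so it is not $\com(D)|_F$ for any ADF with feedback set $F$. The set $\{\tvu\tvu,\tvu\tvt,\tvu\tvf,\tvt\tvt,\tvt\tvf,\tvf\tvt,\tvf\tvf\}$ is the retract from Item~3. It can be realized with two auxiliary statements, but not with none.\hfill$\diamond$
\end{example}

\begin{corollary}\label{cor:count}
If $V$ has $\mu$ maximal values and $F$ is a feedback set of $D$, then $|\com(D)|\leq|\Vs|^{|F|}$ and $|\prf(D)|\leq\mu^{|F|}$. For all $V$ and $F$, some $D$ attains both bounds.
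\end{corollary}
\begin{proof}
The first bound is immediate. Distinct maximal elements of a retract have no common upper bound in $\Vs^F$. Choosing a maximal element of $\Vs^F$ above each of them is therefore injective, which gives the second bound. The retract $\Vs^F$ attains both.
\end{proof}

For $F=\emptyset$ we see that a wADF of any cardinality with a well-founded link relation has exactly one complete interpretation. This extends Theorem~3.16 of \cite{wADF} on countable acyclic wADFs, where acyclicity has to exclude infinite backward paths as well. Indeed, the ADF in which each $s_k$, $k\in\mathbb N$, has the acceptance formula $s_{k+1}$ contains no cycle but has three complete interpretations.

For standard ADFs, Theorem~\ref{thm:main} realizes every retract of $\{\tvt,\tvf,\tvu\}^n$ with $2n$ statements. A linear number of auxiliary statements is unavoidable, even if only the order type is to be reproduced.

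\begin{proposition}\label{prop:size}
There are retracts $X_n$ of $\{\tvt,\tvf,\tvu\}^n$ such that every ADF $D$ with $\com(D)\cong X_n$ has at least $n\log_2 3-O(\log n)$ statements.
\end{proposition}
\begin{proof}
For some $k$, the set $A$ of interpretations with exactly $k$ undefined statements has at least $3^n/(n+1)$ members. For large $n$ we have $0<k<n$. For $Y\subseteq A$, let $X_Y$ consist of $\vu$, the members of $Y$, and all interpretations with fewer than $k$ undefined statements. It is closed under existing joins, hence a retract.

The maximal elements of $X_Y$ are the $2^n$ total interpretations, and an interpretation is determined by its completions. Given $Y$, a set $X_{Y'}$ isomorphic to $X_Y$ is thus determined by the permutation that the isomorphism induces on the total interpretations. So there are at least $2^{3^n/(n+1)-n2^n}$ order types among the $X_Y$. ADFs with at most $N$ statements provide at most $(N+1)2^{N2^N}$ order types. Comparing these numbers gives the claim.
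\end{proof}

\section{Continuous wADFs Over the Unit Interval}\label{sec:unit}

Two information orderings on $[0,1]$ are considered in \cite{wADF}. In the refined one, $0.5$ is the least value and information grows towards $0$ and towards $1$. By Theorem~\ref{thm:main}, the sets $\com(D)$ over this structure are exactly the retracts of $[0,1]^S$.

This section concerns the flat ordering. We let $S$ be finite and call $D$ \emph{continuous} if all $C_s$ are. This covers formulas evaluated by $\min$, $\max$ and $1-x$. The conditions combine into a continuous map $C:[0,1]^S\to[0,1]^S$, and every such map comes from a wADF. The models are the fixpoints of $C$, and $v$ is admissible iff $C$ maps $[v]_c$ into itself. We show that continuity imposes a new law on $\com(D)$, and that for finite sets there are no further ones, even when auxiliary statements are forbidden.

We need three classical facts about continuous maps into the sphere $\Sph^k$, $k\geq0$. Here $Z$ is a closed subset of a separable metric space $Y$.
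\begin{description}
\item[(T1)] If $\dim(Y\setminus Z)\leq k$, then every map $Z\to\Sph^k$ extends to $Y$ \cite[Ch.~VI]{HW}.
\item[(T2)] Every null-homotopic map $Z\to\Sph^k$ extends to $Y$. This is a case of Borsuk's homotopy extension theorem \cite[Ch.~VI]{HW}.
\item[(T3)] Every map from a proper open subset $O$ of $\Sph^k$ to $\Sph^k$ is null-homotopic. This is trivial for $k=0$. For $k\geq1$, Hopf's theorem \cite[Ch.~8]{Spanier} classifies such maps by $H^k(O;\mathbb Z)$, which vanishes since the $k$-manifold $O$ has no compact component.
\end{description}

A \emph{slice} of a cube is a subset obtained by fixing the values of at least one coordinate. The next lemma extends a map from some slices to the cube without creating fixpoints.

\begin{lemma}\label{lem:extension}
Let $K=[0,1]^d$ with $d\geq1$. Let $\mathcal T$ be a finite family of slices, closed under non-empty intersections, with union $A$. Let $M\subseteq K$ be a non-empty closed set that meets every member of $\mathcal T$. Then each continuous $g:A\to K$ with $\Fix(g)=M\cap A$ has a continuous extension $f:K\to K$ such that $\Fix(f)=M$ and no coordinate of $f$ is constant on an axis-parallel segment of positive length in $U=K\setminus(A\cup M)$.
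\end{lemma}
\begin{proof}
\emph{Step 1: the boundary.} By Tietze's theorem, some continuous $g_0:K\to K$ extends both $g$ and the identity on $M$. Let $c$ be the centre of $K$ and put
\[
\delta(w)=\min\{1,\dist(w,A\cup M)\},\qquad g_1=(1-\delta)g_0+\delta c .
\]
Then $g_1$ agrees with $g_0$ on $A\cup M$ and maps $U$ into the interior of $K$. With $B=A\cup\partial K$, it therefore has no fixpoint in $B\setminus M$. We obtain a continuous map
\[
\theta:B\setminus M\to\Sph^{d-1},\qquad \theta(w)=\frac{g_1(w)-w}{\|g_1(w)-w\|}.
\]

\emph{Step 2: extending $\theta$ to $K\setminus M$.} Let $\mathcal H$ consist of the members of $\mathcal T$ of dimension $d-1$. If there are none, let $\mathcal H$ instead consist of a single slice of dimension $d-1$ through a point of $M$. By (T1), we can extend $\theta$ to $(B\cup\bigcup\mathcal H)\setminus M$.

The slices in $\mathcal H$ divide $K$ into finitely many closed $d$-dimensional boxes. We claim that the boundary of each box $P$ meets $M$. For every coordinate that is fixed by some member of $\mathcal H$, choose such a member that contains a facet of $P$. In all other coordinates, $P$ has the full range $[0,1]$. So the intersection of the chosen slices is a non-empty subset of $\partial P$. It belongs to $\mathcal T$ or is the added slice, and in both cases it meets $M$.

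The part of $P$ on which $\theta$ is already defined is $E=(\partial P\cup(A\cap P))\setminus M$. By the claim and (T3), there is a homotopy on $\partial P\setminus M$ from $\theta$ to a constant. Together with $\theta$ at time $0$ and that constant at time $1$, it defines a map on the closed subset
\[
(E\times\{0,1\})\cup((\partial P\setminus M)\times[0,1])
\]
of $E\times[0,1]$. The set $E\setminus\partial P$ is covered by finitely many slices of dimension at most $d-2$, and is empty if $d=1$. Hence the complement of the displayed set has dimension at most $d-1$, and (T1) shows that $\theta$ is null-homotopic on $E$. By (T2), it extends to $P\setminus M$. Different boxes meet only in their boundaries, so these extensions combine into a continuous map $\theta:K\setminus M\to\Sph^{d-1}$.

\emph{Step 3: a map with fixpoint set $M$.} The continuous function
\[
\lambda(w)=\|g_1(w)-w\|+\dist(w,B\cup M)
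\]
vanishes exactly on $M$. Let $\pi:\mathbb R^d\to K$ be the nearest-point projection. Put $g_2(w)=\pi(w+\lambda(w)\theta(w))$ for $w\notin M$, and $g_2(w)=w$ for $w\in M$. Then $g_2$ is continuous and agrees with $g_1$ on $B\cup M$. Any other point $w$ is interior to $K$, so $\pi^{-1}(w)=\{w\}$ and $g_2(w)\neq w$. Thus $g_2$ extends $g$ and $\Fix(g_2)=M$.

\emph{Step 4: removing constant pieces.} On $U$, the continuous function
\[
\varepsilon(w)=\tfrac13\min\{\|g_2(w)-w\|,\ \dist(w,A\cup M)\}
\]
is positive. A smooth partition of unity gives smooth maps $p:U\to K$ and $\eta:U\to(0,1)$ with $\|p-g_2\|\leq\varepsilon$ and $\eta\sqrt d\leq\varepsilon$. Let $\omega:\mathbb R\to[0,1]$ be continuous and nowhere differentiable. Define $f=g_2$ on $A\cup M$, and on $U$ define the $j$-th coordinate of $f$ by
\[
f_j(w)=(1-\eta(w))\,p_j(w)+\eta(w)\,\omega(w_1+\dots+w_d).
\]
We have $\|f-g_2\|\leq2\varepsilon$ on $U$. So $f$ is continuous on $K$ and has no fixpoint in $U$. If $f_j$ were constant on an axis-parallel segment in $U$, solving the last equation for $\omega$ would make $\omega$ smooth on an interval.
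\end{proof}

\begin{theorem}\label{thm:unit}
Let $S$ be finite and $V=[0,1]$ flat. For $X\subseteq\Vu^S$ put $M=X\cap[0,1]^S$. If $X=\com(D)$ for a continuous wADF $D$, then
\begin{description}
\item[(U1)] $X$ is a retract of $\Vu^S$;
\item[(U2)] every member of $X$ has a completion in $M$;
\item[(U3)] $M$ is closed, and every $v$ with $[v]_c\subseteq M$ belongs to $X$.
\end{description}
In particular, $\prf(D)=\md(D)$. Conversely, if $X$ satisfies (U1)--(U3) and has finitely many non-total members, then $X=\com(D)$ for a continuous wADF $D$ whose set of statements is $S$.
\end{theorem}
\begin{proof}
Let $X=\com(D)$. Theorem~\ref{thm:main} gives (U1). If $v$ is admissible, then $C$ maps the compact convex set $[v]_c$ into itself, so $[v]_c$ contains a model by Brouwer's theorem. This gives (U2) and $\prf(D)=\md(D)$. The set $M=\Fix(C)$ is closed, and if $C$ is the identity on $[v]_c$, then $\Gamma_D(v)=v$. This gives (U3).

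For the converse, let $r:\Vu^S\to X$ be as in Lemma~\ref{lem:retract}(c). Let $\mathcal A$ be the finite set of all joins, taken in $\Vu^S$, of bounded sets of non-total members of $X$. It contains $\vu$ and is closed under existing joins. Let $a\in\mathcal A$. By monotonicity, $r(a)$ lies above all members of $X$ below $a$, so $a\ileq r(a)$. It also lies below all members of $X$ above $a$. With (U2) we get
\[
M\cap[a]_c=M\cap[r(a)]_c\neq\emptyset .
\]

We define $C$ on the sets $[a]_c$, $a\in\mathcal A$, in order of increasing dimension, so that
\begin{equation}\label{eq:inv}
C\text{ maps $[a]_c$ continuously into $[r(a)]_c$, with fixpoint set $M\cap[a]_c$.}
\end{equation}
An intersection $[a]_c\cap[b]_c$ is empty or equals $[a\sqcup b]_c$. So when $a$ is reached, the part of $[a]_c$ on which $C$ is already defined is
\[
A_a=\bigcup\{[b]_c\mid b\in\mathcal A,\ a\ilt b\}.
\]
On $A_a$, the map $C$ is continuous, takes values in $[r(a)]_c$, and has the fixpoint set $M\cap A_a$. We distinguish three cases.
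\begin{enumerate}
\item If $r(a)$ is total, let $C$ be constantly $r(a)$ on $[a]_c$.
\item If $r(a)$ is not total and $r(a)\neq a$, then $r(a)\in\mathcal A$ and $[r(a)]_c\subseteq A_a$. Use Tietze's theorem to extend $C$ to a map $[a]_c\to[r(a)]_c$. All its fixpoints lie in $A_a$.
\item If $r(a)=a$ is not total, apply Lemma~\ref{lem:extension} to the cube $[a]_c$, the slices $[b]_c$ with $a\ilt b\in\mathcal A$, and the set $M\cap[a]_c$.
\end{enumerate}
In each case (\ref{eq:inv}) holds. The last step, $a=\vu$, yields a continuous wADF $D$ with $\md(D)=M$.

It remains to show that a non-total $v$ is complete iff $v\in X$. If $[v]_c\subseteq M$, then $v$ is complete, and $v\in X$ by (U3). So assume $[v]_c\not\subseteq M$, and let $a$ be the greatest member of $\mathcal A$ below $v$. If $v\in X$, then $v=a=r(a)$. If $v$ is complete, then (\ref{eq:inv}) gives $r(a)\ileq\Gamma_D(v)=v$. In that case $r(a)$ is a non-total member of $X$ below $v$, and again $r(a)=a$. We may therefore assume that Case~3 was used for $a$.

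No $b\in\mathcal A$ with $a\ilt b$ lies below $v$, so the closed set $A_a\cap[v]_c$ is nowhere dense in $[v]_c$. Since $[v]_c\setminus M$ is non-empty and open in $[v]_c$, the set $[v]_c\setminus(A_a\cup M)$ contains an axis-parallel segment. By Lemma~\ref{lem:extension}, no $C_s$ with $a(s)=\tvu$ is constant on $[v]_c$. Together with (\ref{eq:inv}), this gives $\Gamma_D(v)=a$. Hence $v$ is complete iff $v=a$, which holds iff $v\in X$.
\end{proof}

Condition (U3) is automatic for finite $X$. So the finite sets of the form $\com(D)$ with $D$ continuous are exactly the finite retracts whose maximal elements are total.

\section{Comparing Valuation Structures}\label{sec:alternative}

We return to arbitrary valuation structures and acceptance functions, and ask which order types can be produced. The answer depends on a single number.

\begin{definition}
The \emph{Helly number} $h(P)\in\{1,2,\ldots,\infty\}$ of a complete semilattice $P$ is the supremum of the sizes of its $\subseteq$-minimal unbounded subsets, and is $1$ if all subsets are bounded. For a valuation structure we put $h(V)=h(\Vs)$.
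\end{definition}

Minimal unbounded sets are finite and have at least two members, and every unbounded set contains one. So $h(V)$ measures how many degrees may be needed to witness an incompatibility.

\begin{theorem}\label{thm:helly}
A poset $Q$ is isomorphic to $\com(D)$ for some wADF $D$ over $V$ iff $Q$ is a complete semilattice with $h(Q)\leq h(V)$. If such a $Q$ is finite, and $V$ has a least value or two values with meet $\tvu$, then $D$ can be chosen with finitely many statements.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, $\com(D)$ is a retract of $\Vs^S$ and hence a complete semilattice. A minimal unbounded subset $Y$ of $\com(D)$ is unbounded in $\Vs^S$ by Definition~\ref{def:retract}. So $\{y(s)\mid y\in Y\}$ is unbounded in $\Vs$ for some $s$, and at most $h(V)$ members of $Y$ witness this. By minimality, $|Y|\leq h(V)$.

Conversely, let $Q$ be a complete semilattice with $h(Q)\leq h(V)$. We define two kinds of monotone maps $Q\to\Vs$. First, fix $a\ilt b$ in $\Vs$. For $q\in Q$, let $e_q(x)=b$ if $q\leq x$, and $e_q(x)=a$ otherwise.

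Second, let $Y=\{y_1,\ldots,y_k\}$ be a minimal unbounded subset of $Q$. Since $2\leq k\leq h(V)$, there is a minimal unbounded subset of $\Vs$ with at least $k$ members. Split it into $k$ non-empty blocks and let $c_1,\ldots,c_k$ be their joins. Any $k-1$ of the $c_j$ are bounded, while all $k$ together are not. No $x\in Q$ lies above all of $Y$, so
\[
e_Y(x)=\bigsqcup\{c_j\mid y_j\leq x\}
\]
is well defined and monotone. As $c_j\ileq e_Y(y_j)$, the set $e_Y(Y)$ is unbounded.

Let $e:Q\to\Vs^F$ have all the maps $e_q$ and $e_Y$ as its coordinates. The $e_q$ make $e$ an order embedding. The $e_Y$ ensure that $e$ maps unbounded sets to unbounded sets. So if $e(Z)$ is bounded in $\Vs^F$, then $Z$ has a join in $Q$, and its image is the least upper bound of $e(Z)$ in $e(Q)$. Thus $e(Q)$ is a retract, and Item~2 of Theorem~\ref{thm:main} applies. If $Q$ is finite, so is $F$.
\end{proof}

Taking $Q=\Vs$, we see that all order types available over $V$ are available over $V'$ iff $h(V)\leq h(V')$. We now look at some particular structures.

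\medskip\noindent\textbf{Belnap:}
The four-valued structure of \cite{wADF} has a greatest value, so $h=1$. It produces exactly the complete lattices.

\medskip\noindent\textbf{Numbers and intervals:}
Every flat structure has $h=2$, and so does the refined unit interval. The same holds for the closed subintervals of $[0,1]$ under reverse inclusion, since pairwise intersecting compact intervals share a point. These structures therefore produce exactly the order types of standard, possibly infinite, ADFs. None of them produces the seven-element semilattice of proper subsets of $\{1,2,3\}$, which has Helly number~$3$.

\medskip\noindent\textbf{Sets of values:}
The non-empty subsets of a set with $k\geq2$ elements, under reverse inclusion, have $h=k$. Indeed, a family with empty intersection needs at most one member to exclude each element, and the complements of the singletons need all $k$. So the hierarchy of valuation structures is infinite. By Helly's theorem, the non-empty compact convex subsets of $[0,1]^d$ under reverse inclusion have $h=d+1$.

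\section{Computational Complexity}\label{sec:complexity}

We consider the four problems of \cite{wADF}. The input contains a finite wADF whose conditions are given by formulas.
\begin{itemize}
\item \Ver: Is a given interpretation admissible?
\item \Cred: Given $s$ and $\alpha\in V$, does some admissible interpretation map $s$ to $\alpha$?
\item \Skept: Given $s$ and $\alpha\in V$, do all preferred interpretations map $s$ to $\alpha$?
\item \Stb: Given $W\subseteq V$, is there a $W$-stable model?
\end{itemize}
For fixed finite $V$ they lie in \coNP, $\SigmaP2$, $\PiP3$ and $\SigmaP2$, respectively \cite[Props.~6.1--6.4]{wADF}. For standard ADFs, with $\alpha=\tvt$ and $W=\{\tvf\}$, they are complete for these classes \cite{BESWW,SW}.

To isolate the effect of the information ordering, we first allow all constants and all unary and binary operations on $V$ as connectives. If $\theta$ is a Boolean combination of tests on the values of single statements, then the condition ``$p$ if $\theta$, and $q$ otherwise'' is a formula of linear size. We denote it by $\ite{\theta}{p}{q}$. Recall that \DP{} consists of the intersections of an \NP{} language with a \coNP{} language.

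\begin{theorem}\label{thm:dichotomy}
Fix a finite valuation structure $V$ with the connectives just described. Then \Ver{} is \coNP-complete. Moreover:
\begin{enumerate}
\item If $V$ has no greatest value, then \Cred{} is $\SigmaP2$-complete and \Skept{} is $\PiP3$-complete.
\item If $V$ has a greatest value, then \Cred{} is \coNP-complete and \Skept{} is in \DP. If in addition $|V|\geq3$, then \Skept{} is \DP-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
For \Ver, take values $p\not\ileq q$ and a propositional formula $\psi$. Turn each variable $y$ into a statement with formula $y$, read as true iff it has the value $p$. Add a statement $k$ with formula $\ite{\psi}{p}{q}$. The interpretation that maps $k$ to $p$ and everything else to $\tvu$ is admissible iff $\psi$ is valid.

\emph{Item 1.} Choose two distinct maximal values and call them $\tvt$ and $\tvf$. Translate a standard ADF $D$ with formulas $\varphi_s$ into the wADF $D'$ with formulas $\ite{\varphi_s}{\tvt}{\tvf}$, where a parent is true iff it has the value $\tvt$. Let $e$ fix $\tvt$ and $\tvf$ and send $\tvu$ to $\tvt\sqcap\tvf$. Applied pointwise, $e$ is an order embedding whose image contains the range of $\Gamma_{D'}$, and $\Gamma_{D'}\circ e=e\circ\Gamma_D$. Hence $\com(D')=e(\com(D))$. As $\tvt$ is maximal, some admissible interpretation maps $s$ to $\tvt$ iff some complete one does. So both lower bounds carry over from standard ADFs.

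\emph{Item 2.} Let $\top$ be the greatest value. Consider the following process, started at an interpretation $v_0$. One step picks a statement $t$ and a completion $w$ of the current interpretation $v$ with $v(t)\not\ileq C_t(w)$, and lowers $v(t)$ to $v(t)\sqcap C_t(w)$. Any admissible $v'\ileq v$ stays below the result, because $w\in[v']_c$. After at most $|S||V|$ steps no step applies. The process has then reached the greatest admissible interpretation below $v_0$, which we call $v_0^\downarrow$.

The properties $v(s)\ileq\alpha$ and $\alpha\not\ileq v(s)$ persist when $v$ is lowered. So each of them holds for $v_0^\downarrow$ iff some sequence of steps establishes it, and this can be tested in \NP. If $v_0$ maps $s$ to $\alpha$ and everything else to $\top$, then \Cred{} holds iff $\alpha\ileq v_0^\downarrow(s)$. Hence \Cred{} is in \coNP. If $v_0$ is constantly $\top$, then $v_0^\downarrow$ is the only preferred interpretation. Hence \Skept{} is in \DP.

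For hardness, fix a value $a\neq\top$. Give each propositional variable the constant formula $a$ and read it as true iff it has the value $\top$. For a formula $\psi$, let the statement $k_\psi$ have the formula $\ite{\psi}{\top}{a}$. The unique complete interpretation maps $k_\psi$ to $\top$ if $\psi$ is valid, and to $a$ otherwise. So \Cred{} is \coNP-hard. If $|V|\geq3$, choose values $\alpha,\beta\neq\top$ with $\alpha\not\ileq\beta$. For formulas $\psi$ and $\chi$, add a statement $s$ with formula
\[
\ite{k_\psi\neq\top}{\beta}{\ite{k_\chi\neq\top}{\alpha}{\top}} .
\]
It receives $\alpha$ iff $\psi$ is valid and $\chi$ is not, which is a \DP-hard question.
\end{proof}

For the two-element chain $a\ilt\top$, the same proof shows that \Skept{} is \NP-complete for $\alpha=a$ and \coNP-complete for $\alpha=\top$. For stable models the dividing line is a different one.

\begin{theorem}\label{thm:stable}
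Fix a finite valuation structure $V$ with the same connectives. If $V$ has a least value and all other values are maximal, then the grounded interpretation of each finite wADF is $W$-stable for every $W$. Otherwise \Stb{} is $\SigmaP2$-complete.
\end{theorem}
\begin{proof}
Let $\bot$ be the least value and all other values maximal. The grounded interpretation $g$ is total, hence a model. Let $R$ be its reduct, with statements $S'$ and grounded interpretation $g'$. Let $g^+$ agree with $g'$ on $S'$ and with $g$ elsewhere. Substituting values only discards completions, so $\Gamma_D(g^+)|_{S'}\ileq\Gamma_R(g')=g'$. By induction, all iterates $\Gamma_D^n(\vu)$ lie below $g^+$, and so $g|_{S'}\ileq g'$. If $\bot\in W$, then $g$ has only maximal values on $S'$, and equality follows. If $\bot\notin W$, then all substituted values are maximal and no completion is discarded. In that case $g|_{S'}$ is a fixpoint of $\Gamma_R$, and equality follows again.

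For all other structures we show hardness. If $V$ is flat, the translation $D\mapsto D'$ from the previous proof has $e(\tvu)=\tvu$. It preserves models and grounded interpretations and commutes with reducts, so it preserves $\{\tvf\}$-stable models. In the three remaining cases we reduce from the truth of $\exists x_1\ldots x_n\,\forall y_1\ldots y_m\,\psi$ with $n,m\geq1$.

\emph{Case 1: $V$ is not flat and has neither a least nor a greatest value.} Choose distinct maximal values $\tvt,\tvf$, distinct minimal values $p,q$, and values $a\ilt d$. Note that $p\sqcap q=\tvu$. Let $x_j$ have the formula $\ite{x_j=\tvt}{\tvt}{\tvf}$ and be true iff it has the value $\tvt$. Let the $y_j$ and a further statement $z$ have the constant formula $a$ and be true iff they have the value $d$. Let $k$ have the formula $\ite{\psi\vee z}{p}{q}$.

Complete interpretations correspond to assignments of $\tvt$, $\tvf$ or $\tvt\sqcap\tvf$ to each $x_j$. They map $k$ to $p$ if all their completions satisfy $\psi$, and to $\tvu$ otherwise. So a model exists iff the quantified formula is true. For $W=V$, every model is stable.

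\emph{Case 2: $V$ has a greatest value $\top$ but no least value.} Choose distinct minimal values $p,q$, and read a variable as true iff it has the value $p$. The $y_j$ have the constant formula $p$, and
\[
\varphi_{x_j}=\ite{x_j=p}{p}{\ite{x_j=q}{q}{\top}},\qquad
\varphi_k=\ite{\psi\vee\textstyle\bigvee_j x_j\notin\{p,q\}}{p}{q}.
\]
Let $W=V\setminus\{\top\}$. A model maps $x_j$ to $p$, $q$ or $\top$. In a stable model $\top$ is impossible, since $x_j$ would remain in the reduct and be undefined in its grounded interpretation. Each assignment of $p$ or $q$ to the $x_j$ extends to a unique complete interpretation. This maps $k$ to $p$ if the assignment satisfies $\forall y_1\ldots y_m\,\psi$, and to $\tvu$ otherwise. In the former case it is a model with empty reduct, and thus stable.

\emph{Case 3: $V$ has a least value $\bot$, and $\bot\ilt c\ilt d$ with $d$ maximal.} Read a statement as true iff it has the value $d$. Each statement $t$ among $x_1,\bar x_1,\ldots,x_n,\bar x_n$ has the formula $\ite{t}{d}{\bot}$. The $y_j$ and a further statement $z$ have the constant formula $\bot$. Let $\xi$ express that exactly one of $x_j,\bar x_j$ is true for each $j$, and put
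\[
\varphi_k=\ite{\psi\vee\textstyle\bigvee_j(x_j\wedge\bar x_j)}{d}{\bot},\qquad
\varphi_\ell=\ite{(z=\bot)\wedge\neg(k\wedge\xi)}{d}{c}.
\]
Models correspond to assignments of $\bot$ or $d$ to the $x_j$ and $\bar x_j$. They all map $\ell$ to $c$, because $z$ can be completed to $d$. For $W=\{\bot,d\}$, the reduct therefore consists of $\ell$ alone, with a constant condition. This constant is $c$ iff the model satisfies $k\wedge\xi$. Finally, a model satisfying $\xi$ maps $k$ to $d$ iff its assignment to the $x_j$ satisfies $\forall y_1\ldots y_m\,\psi$.
\end{proof}

For the flat unit interval, the complexity result of \cite{wADF} is the \coNP-hardness of \Ver. Theorem~\ref{thm:unit} allows us to settle all four problems. Credulous and skeptical reasoning turn out to lie lower in the polynomial hierarchy than for standard ADFs.

\begin{proposition}\label{prop:unitcomplexity}
Let $V=[0,1]$ be flat, and evaluate $\wedge,\vee,\neg$ by $\min$, $\max$ and $1-x$. Assume that all numbers in the input are rational and that $W$ is given as a finite union of intervals. Then \Ver{} and \Skept{} are \coNP-complete, \Cred{} is \NP-complete, and \Stb{} is $\SigmaP2$-complete.
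\end{proposition}
\begin{proof}
In linear real arithmetic, truth of existential sentences is in \NP{} and truth of $\exists\forall$-sentences is in $\SigmaP2$ \cite{Sontag}. Acceptance formulas can be expressed there with one variable for each subformula. An interpretation $v$ fails to be admissible iff $C_s(w)\neq v(s)\neq\tvu$ for some $s$ and some $w\in[v]_c$. By Theorem~\ref{thm:unit}, \Cred{} holds iff some $w$ satisfies $C(w)=w$ and $w(s)=\alpha$. Likewise, \Skept{} fails iff some $w$ satisfies $C(w)=w$ and $w(s)\neq\alpha$. These three conditions are existential. A model $v$ is stable iff the statements of the reduct can be listed so that each $C_s$ is constantly $v(s)$ once the deleted and the earlier statements have their values from $v$. After guessing the list, the existence of such a model is an $\exists\forall$-sentence.

For hardness, let $\psi$ be a formula without constants. Round an assignment $w$ by reading values $\geq0.5$ as true. By induction, $w(\psi)\geq0.5$ if the rounded assignment satisfies $\psi$, and $w(\psi)\leq0.5$ otherwise \cite[Lemma~4.2]{wADF}. So $\psi$ attains the value $1$ iff it is satisfiable, and it is everywhere at least $0.5$ iff it is valid.

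Give each variable $y$ the formula $y$. With $\varphi_k=\psi$, some model maps $k$ to $1$ iff $\psi$ is satisfiable. With $\varphi_k=\psi\wedge0.5$, all models map $k$ to $0.5$ iff $\psi$ is valid. Hardness of \Ver{} is \cite[Prop.~6.5]{wADF}.

For \Stb, given $\exists x_1\ldots x_n\,\forall y_1\ldots y_m\,\psi$, take $W=\{0,1\}$ and
\[
\varphi_{x_j}=x_j,\qquad \varphi_{y_j}=k,\qquad
\varphi_k=\bigl((\psi\vee(y_1\wedge\neg y_1))\wedge0.5\bigr)\vee0.25 .
\]
A stable model maps each $x_j$ into $\{0,1\}$, since $x_j$ cannot be derived in the reduct. The statements $k$ and $y_j$ always remain in the reduct. They are derived iff $\varphi_k$ is constant once the $x_j$ are fixed. As $\varphi_k$ equals $0.5$ whenever $y_1=0.5$, this happens iff the assignment to the $x_j$ satisfies $\forall y_1\ldots y_m\,\psi$. In that case, mapping $k$ and the $y_j$ to $0.5$ gives a stable model.
\end{proof}

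\section{Related Work and Conclusions}\label{sec:conclusions}

We have turned the semilattice theorem of \cite{wADF}, which goes back to \cite{Dung,BESWW}, into an exact characterization, and we have classified the reasoning problems raised there for finite valuation structures with all unary and binary connectives and for the flat unit interval.

The closest work in argumentation concerns realizability for finite standard ADFs. P\"uhrer \cite{Puehrer} characterizes the sets of complete interpretations through the existence of a function on two-valued interpretations, and Linsbichler, P\"uhrer and Strass \cite{LPS} extend this method to several subclasses. They forbid auxiliary statements and point out that allowing them changes the problem considerably. Our theorem does not replace their criterion in that setting. Auxiliary arguments and atoms were used by Dyrkolbotn \cite{Dyrkolbotn} for labellings of Dung frameworks and by Strass \cite{Strass} for two-valued semantics.

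Feedback sets are a standard tool for Boolean networks. Aracena, Richard and Salinas \cite{ARS} show that restriction to a feedback vertex set is an order embedding on the fixpoints of a monotone Boolean network, and they remark that every lattice contained in $\{0,1\}^n$ is such a fixpoint set. The proof of Item~1 of Theorem~\ref{thm:main} follows their induction. Trinh et al.\ \cite{Trinh} give bounds of the kind in Corollary~\ref{cor:count} for Datalog with negation. The difficulty specific to wADFs lies in Item~2, because characteristic operators are not arbitrary monotone maps when there is no least value. The study of retracts of products is due to Duffus and Rival \cite{DR}, and separating each obstruction by a coordinate of its own, as in Theorem~\ref{thm:helly}, is a familiar method there; see also \cite{NR}.

Gabbay \cite{Gabbay} uses Brouwer's theorem to obtain solutions in his equational approach, and (U2) applies the same idea to each admissible interpretation. Robbins \cite{Robbins} proved that every non-empty closed subset of a ball is the fixpoint set of a continuous self-map. There are versions for polyhedra \cite{Schirmer} and for pairs of polyhedra \cite{WZ}. Theorem~\ref{thm:unit} also has to respect a whole arrangement of invariant slices and to rule out unwanted complete interpretations. Finally, Bogaerts \cite{Bogaerts} develops a different semantics for wADFs, based on approximation fixpoint theory, and studies its complexity. Our results concern the semantics of \cite{wADF}.

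Relative to this literature, the new contributions are as follows.
\begin{enumerate}
\item The characterization on feedback sets is purely order-theoretic and covers every valuation structure. It also determines when auxiliary statements can be dispensed with.
\item The order types that a valuation structure can produce are classified by one numerical invariant.
\item For continuous conditions over the flat unit interval, realizability on a fixed finite set of statements is settled for all sets with finitely many non-total members.
\item With all unary and binary connectives available, simple properties of a finite information ordering decide the complexity of reasoning.
\end{enumerate}

Several questions remain. For standard ADFs, the number of statements needed to realize all retracts on $n$ statements lies between $n\log_23-O(\log n)$ and $2n$, and we do not know the right constant. The converse in Theorem~\ref{thm:unit} uses general continuous functions and leaves open both the case of infinitely many non-total members and that of a fixed set of connectives. It would also be useful to have counterparts of Theorems~\ref{thm:dichotomy} and~\ref{thm:stable} for restricted sets of connectives.

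\end{document}
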